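# Diagnosing Typical Examinees in Higher-order Cognitive Diagnostic Models: A Conditional Separation of the Logit and Probit Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In a higher-order cognitive diagnostic model (CDM), Gaussian traits govern $K$ binary attributes through a link function, and exact diagnosis sums over $2^K$ profiles. The probit link has been recommended because it makes the traits easy to sample once the attributes are given. We ask which link is easier to compute with when only the responses are given and the examinee is drawn from the model. Throughout, the parameters are known, each item measures one attribute, and the slopes are bounded. Suppose that the expected Fisher information about the standardized traits is at least $K^\gamma$ in every direction, for some fixed $\gamma>0$. Under the logit link, we prove that a Langevin algorithm started at the origin samples the posterior in polynomial time, with inverse-polynomial average error, for every loading matrix, trait correlation matrix and response type. Under the probit link, assuming the hypergraph planted clique conjecture, these conditions do not suffice. For any fixed bound on the slopes, we construct models satisfying them in which the Bayes reliability of the traits tends to one, while no polynomial-time score asymptotically improves on the prior mean. The probit link becomes tractable, with no condition on the information, when the slopes are at most $(\log K)^{-3}$.

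**Keywords:** Cognitive Diagnostic Models; Computational Complexity; Langevin Algorithm; Link Function; Reliability.

## 1 Introduction

Higher-order CDMs explain the dependence among binary attributes by continuous traits. They were introduced with a logit link by de la Torre and Douglas (2004). Liu, Lee and Gu (2024) extended them to general responses and multidimensional traits, and chose a probit link, partly for computational reasons. Under this link, the traits given an attribute profile have a unified skew-normal distribution (Li et al., 2023). Their Monte Carlo EM algorithm exploits this fact separately for each of the $2^K$ profiles.

Such enumeration is convenient for small $K$, but recent applications call for many more attributes (Liu, Xu and Gu, 2026). For large $K$, the attributes must be inferred together with the traits, and the likelihood of the traits is generally not log-concave under either link. This raises a question: *does the probit link keep its computational advantage once the attributes are latent?* We study it for typical examinees, whose responses are generated by the model, and allow the design of the higher-order layer to be arbitrary. To isolate the cost of that layer, we assume that each item measures a single attribute.

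This paper makes three contributions. *First*, we give a polynomial-time posterior sampler for links whose log-density is Lipschitz, including the logit. It requires bounded slopes and enough Fisher information to determine each linear predictor to a precision of order $K^{-o(1)}$. The closest guarantees that we know of concern other situations. Ascolani and Zanella (2026) bound mixing times for probit regression, which corresponds to observed attributes and has a log-concave posterior. For posteriors that are not log-concave, Belloni and Chernozhukov (2009) use asymptotic normality, while Nickl and Wang (2024) and Wang, Chen and Chewi (2026) use local curvature together with a good initialization. Our result needs no initializer and no randomness in the design. The number of traits may be $K^{1-\gamma}$, or even $K$ when the slopes are small.

The proof combines three familiar ideas. Monotonicity of a gradient around the true parameter has been used for nonconvex estimation (Mei et al., 2018). The true parameter and a posterior draw have the same joint law with the data (see Zdeborová and Krzakala, 2016). Langevin chains can be compared by giving them the same noise (Dalalyan, 2017). Our observation is that the second fact makes monotonicity around a *single* point sufficient for the third argument.

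*Second*, we show that the probit link behaves differently under the same bounds on slopes and information. Assuming the hypergraph planted clique conjecture, the responses can determine the traits almost exactly while no efficient score benefits from them. Hardness of posterior sampling on typical data is known for specially constructed non-Gaussian priors (Gupta et al., 2024), and worst-case hardness is known for Ising models (Galanis et al., 2024). Here the prior is standard normal, and every response is a noisy copy of one attribute. The idea that rare positive labels can hide information comes from the statistical-query lower bound of Diakonikolas et al. (2023) for noisy halfspaces. Our result is a reduction, so it covers all polynomial-time algorithms. It uses the rejection-kernel technique of Hajek et al. (2015) and Brennan et al. (2018).

*Third*, we locate the probit transition up to logarithmic factors. Slopes of at most $(\log K)^{-3}$ give tractability for every design, whereas any fixed positive bound permits the hard models.

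Section 2 describes the model and the computational tasks. Section 3 presents the algorithm and its guarantee. Section 4 states the hardness result, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model Setup

### 2.1 Latent Layers and Data Layer

Write the traits as $\theta=\Sigma_\theta^{1/2}z$, where $z\sim N(0,I_D)$ and $D\le K$. Given $z$, the attributes are independent, with

$$
P(A_k=1\mid z)=F(\eta_k(z)),\qquad \eta_k(z)=b_k+a_k^\top z,\qquad k\in[K]. \tag{1}
$$

In the notation of Liu, Lee and Gu (2024), $b_k=\lambda_0^k$ and $a_k=\Sigma_\theta^{1/2}\boldsymbol\lambda_1^k$. We put no restriction on the pattern of the loadings, so subscale and bifactor structures are both included.

Every row of the Q-matrix is a unit vector. Let $R_k$ collect the responses to the items measuring attribute $k$. Given the attributes, the $R_k$ are independent of one another and of $z$, and $R_k$ has density $g_{k,A_k}$. These densities are arbitrary, which allows binary, count and continuous responses. Define

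$$
g_{k,p}=(1-p)g_{k,0}+pg_{k,1},\qquad f_k(x)=\log g_{k,F(x)}(R_k).
$$

The posterior density of $z$ given $\mathbf R=(R_1,\dots,R_K)$ is proportional to $e^{-U(z)}$, where

$$
U(z)=\tfrac12|z|^2-\sum_{k=1}^K f_k(\eta_k(z)). \tag{2}
$$

### 2.2 Diagnosis and Scoring

An algorithm receives the model parameters and one response vector drawn from the model. *Diagnosis* asks for a draw from the posterior of the attribute profile $\mathbf A$. *Scoring* asks for an estimate $\hat z$ of the traits, whose average reliability is

$$
\mathrm{Rel}(\hat z)=1-\frac1D E|\hat z-z|^2.
$$

The prior mean has reliability zero, and the posterior mean attains the largest possible value, the Bayes reliability. Running time counts arithmetic operations, random draws, and evaluations of the link and the item likelihoods.

### 2.3 Slopes and Information

The Fisher information about $\eta_k$ at the value $x$ is

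$$
I_k(x)=F'(x)^2\int\frac{(g_{k,1}-g_{k,0})^2}{g_{k,F(x)}}.
$$

Let $J(z)=\sum_k I_k(\eta_k(z))a_ka_k^\top$ and $\bar J=EJ(z)$. Our conditions involve two numbers,

$$
\ell=\max_k|a_k|,\qquad \sigma^2=\max_k a_k^\top(I_D+\bar J)^{-1}a_k. \tag{3}
$$

The first is the largest prior standard deviation of a linear predictor. In a subscale model, it is the largest absolute slope. The second is the largest van Trees bound on the mean squared error of a linear predictor. We always have $\sigma\le\ell$, and $\bar J\succeq K^\gamma I_D$ implies $\sigma\le\ell K^{-\gamma/2}$.

**Definition 1.** A link $F$ is *regular* if it is a distribution function with a positive density and $\log F'$ is $1$-Lipschitz.

The logit link is regular because $(\log F')'=1-2F$. No rescaling of the probit link is regular.

## 3 A Polynomial-time Algorithm for Regular Links

The algorithm runs Langevin dynamics for (2), adding a restoring force whenever a linear predictor leaves a window around its intercept. An integer $q\ge1$ sets the accuracy. We have not optimized the exponents.

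**Algorithm 1.**

1. Set $q'=3q+5$, $h=K^{-q'-8}$, $N=K^{q'+10}$, $\delta=K^{-2q'-11}$ and $\rho=\ell\sqrt{2\log(4K/\delta)}$.
2. Let $\Pi_k$ be the projection onto the window $[b_k-\rho,b_k+\rho]$, and define
$$
s_k(x)=f_k'(\Pi_kx)-(x-\Pi_kx),\qquad G(z)=z-\sum_k s_k(\eta_k(z))a_k.
$$
3. From $z_0=0$, iterate $z_{j+1}=z_j-hG(z_j)+\sqrt{2h}\,\xi_j$ for $j<N$, with independent $\xi_j\sim N(0,I_D)$.
4. Given $z_N$, draw $\hat A_1,\dots,\hat A_K$ independently, with $\hat A_k\sim P(A_k\mid z=z_N,R_k)$. Return $(z_N,\hat{\mathbf A})$.

**Theorem 1.** *Fix $\ell_0>0$ and an integer $q\ge1$. There are constants $C_q$ and $K_0(\ell_0,q)$ with the following property. Consider any model of Section 2 with a regular link, $K\ge K_0$, $\ell\le\ell_0$ and*

$$
\sigma\le(\log K)^{-2}\exp\big(-C_q\ell\sqrt{\log K}\big). \tag{4}
$$

*(a) The output of Algorithm 1 can be coupled with an exact posterior draw $(z^\circ,\mathbf A^\circ)$ so that*

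$$
P\big(\hat{\mathbf A}=\mathbf A^\circ,\ |z_N-z^\circ|\le K^{-q}\big)\ge1-K^{-q},
$$

*where the probability includes the random examinee.*

*(b) There is a polynomial-time score with $E|\hat z-E(z\mid\mathbf R)|^2\le K^{-q}$.*

By part (b), the Bayes mean squared error is attained up to $K^{-q}$ for every standardized trait contrast. For bounded slopes, the right side of (4) is $K^{-o(1)}$. This gives our first corollary immediately.

**Corollary 1.** *Fix $\ell_0$, $\gamma>0$ and $q$. For large $K$, both conclusions of Theorem 1 hold for every logit model of Section 2 with $\ell\le\ell_0$ and $\bar J\succeq K^\gamma I_D$.*

**Corollary 2.** *Fix $q$. For large $K$, both conclusions also hold for every probit model of Section 2 with $\ell\le(\log K)^{-3}$, when Algorithm 1 is applied to a suitable regular approximation of the link.*

The main step is the following statement about the true trait vector, which we denote by $z^*$.

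**Proposition 1.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-\delta$ over $(z^*,\mathbf R)$. Every $\eta_k(z^*)$ lies in its window, and*

$$
\langle G(z)-G(z^*),z-z^*\rangle\ge K^{-1}|z-z^*|^2-\delta\qquad\text{for all }z\in\mathbb R^D. \tag{5}
$$

A stationary Langevin diffusion, observed at any fixed time, has the same joint law with $\mathbf R$ as $z^*$. It therefore satisfies (5) at all $N$ steps with high probability, and it attracts any chain driven by the same noise.

**Remark 1.** Condition (4) does not imply log-concavity, even inside the windows. Take the logit link, $D=K$, $b_k=0$, $\ell=(\log K)^{-3}$, $a_1=\ell e_1$ and $a_k=\ell(e_1+e_k)/\sqrt2$ for $k>1$. Give each attribute one binary item with success probabilities $\frac12\mp K^{-1/2}$. Then $f_k''=\pm4K^{-1/2}F''+O(K^{-1})$, with the sign determined by the response. For any responses, we can choose $\eta_k=\pm\ell$ so that every $f_k''\ge c\ell K^{-1/2}$. At that point, $\partial^2U/\partial z_1^2\le1-c'\ell^3\sqrt K<0$ for large $K$.

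## 4 Hardness under the Probit Link

We use the hypergraph planted clique conjecture, in the following form. See Zhang and Xia (2018), Luo and Zhang (2020) and Brennan and Bresler (2020) for its versions and the evidence supporting them.

**Conjecture HPC$_r$.** *Let each $r$-subset of $n_0$ vertices be a hyperedge independently with probability $1/2$. Under the alternative, add all hyperedges inside a uniformly random set of $k_0$ vertices. For any fixed $c>0$, along any sequence with $n_0\to\infty$ and $k_0\le n_0^{1/2-c}$, the acceptance probabilities of a randomized polynomial-time test under the two laws differ by $o(1)$.*

**Theorem 2.** *Fix $\ell_0>0$ and two distinct, strictly positive distributions $g_0,g_1$ on a finite set. There are an integer $r$, a constant $\gamma>0$, and an explicit sequence of probit models of Section 2 with $K\to\infty$, $\ell\le\ell_0$ and $g_{k,\alpha}=g_\alpha$, such that:*

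*(a) $\bar J\succeq K^\gamma I_D$, and $J(z)\succeq K^\gamma I_D$ with probability tending to one.*

*(b) The Bayes reliability tends to one.*

*(c) If HPC$_r$ holds, every polynomial-time score has $\limsup\mathrm{Rel}(\hat z)\le0$. Moreover, for every polynomial-time sampler of attribute profiles, the expected total variation distance from the posterior tends to one.*

For example, each attribute may be measured by three binary items with fixed guessing and slipping probabilities. By part (a), these models satisfy every hypothesis of Corollary 1 except for the link. Their information is large for almost all examinees, so it is not an artifact of taking an expectation.

In the construction, each attribute depends on the average of $r$ traits and is very rarely mastered. Far in the Gaussian tail, raising a trait from zero to the largest value that it typically takes among $D$ traits multiplies a mastery probability by a power of $K$. Almost all the information then comes from attributes involving the examinee's few highest traits. Once these traits are located, all the others can be estimated, but locating them is a planted clique problem. Under a regular link, the same change multiplies a probability by only $e^{O(\ell\sqrt{\log K})}$.

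**Remark 2.** The hardness of diagnosis also holds in identifiable subscale models. In the construction of Section B.1, give each set $S$ its own trait, obtained by standardizing $\sqrt r\,\bar z_S+K^{-2}\xi_S$ with independent standard normal $\xi_S$. The trait correlation matrix is positive definite, and each trait has at least three attributes. With three informative binary items per attribute, the conditions of Theorem 1(a) in Liu, Lee and Gu (2024) hold. The law of $(\mathbf A,\mathbf R)$ changes by $O(1/K)$ in total variation, so the sampling claim in part (c) is preserved.

## 5 Discussion

Conditional conjugacy does not determine which link is easier to use when the attributes are latent. For single-attribute items, bounded slopes and polynomially large information, the logit link always permits efficient diagnosis of typical examinees. Under the hypergraph planted clique conjecture, the probit link does not. The difference comes from the tails of the links.

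These results are asymptotic. The hard models are very large and have extremely rare attributes, so they do not argue against the probit link in small applications. Theorem 1 concerns the parameter that generated the data. It covers diagnosis with a calibrated model, but not EM iterations at other parameter values.

Three questions remain. *First*, we do not know whether bounded slopes alone suffice under the logit link. *Second*, probit slopes that tend to zero more slowly than $(\log K)^{-3}$ are not settled. *Third*, it would be useful to extend Theorem 1 to items that measure several attributes.

# Supplementary Material

Section A proves the results of Section 3, and Section B proves Theorem 2.

## A Proofs of the Algorithmic Results

In this section, $C$ may depend on $\ell_0$ and $q$, and $K$ is sufficiently large. We take $C_q$ large enough that (4) implies $\sigma\le e^{-6\rho}(\log K)^{-2}$.

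### A.1 Preliminaries

For a regular link, $F(x)=\int_0^\infty F'(x-y)\,dy\ge F'(x)$, and likewise $1-F\ge F'$. Hence $\log F$ and $\log(1-F)$ are $1$-Lipschitz, and

$$
g_{k,F(x')}\le e^{|x-x'|}g_{k,F(x)}. \tag{6}
$$

Differentiation gives $f_k'=F'(g_{k,1}-g_{k,0})/g_{k,F}$ and, almost everywhere, $f_k''=(F''/F')f_k'-(f_k')^2$. Since $|g_{k,1}-g_{k,0}|/g_{k,p}\le1/\min(p,1-p)$, we obtain

$$
|f_k'|\le1,\qquad |f_k''|\le2|f_k'|,\qquad |f_k'(x')|\le e^{2|x-x'|}|f_k'(x)|, \tag{7}
$$

as well as $I_k\le1$ and $I_k(x')\le e^{3|x-x'|}I_k(x)$. In particular, $\nabla U$ and $G$ are Lipschitz with constant $1+2K\ell^2\le K^2$.

Put

$$
w_k=I_k(b_k),\qquad H=I_D+\sum_kw_ka_ka_k^\top,\qquad \sigma_0^2=\max_ka_k^\top H^{-1}a_k,
$$

and write $|\Delta|_H^2=\Delta^\top H\Delta$. We have $EI_k(\eta_k)\le2e^{9\ell^2/2}w_k$, so

$$
\sigma_0\le C\sigma\le Ce^{-6\rho}(\log K)^{-2}. \tag{8}
$$

We use three standard results, in which $C$ is an absolute constant.

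- **Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). For a seminorm $\|\cdot\|$ and a standard normal vector $\xi$, the Euclidean unit ball can be covered by $\exp\{C(E\|\xi\|/t)^2\}$ balls of $\|\cdot\|$-radius $t$.
- **Dudley's inequality** (Vershynin, 2018, Section 8.1). Suppose that a process vanishes at one point and has sub-Gaussian increments for a metric with covering numbers $\mathcal N(t)$. Then its absolute supremum has $L^p$ norm at most $C\{\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+\sqrt p\,\mathrm{diam}\}$.
- **Matrix Chernoff inequality** (Tropp, 2012). Consider independent positive semidefinite $D\times D$ matrices of norm at most $\beta$, whose means sum to at most $\mu I_D$. For $t\ge6\mu$, their sum has norm at least $t$ with probability at most $D2^{-t/\beta}$.

### A.2 Proof of Proposition 1

A Gaussian tail bound shows that all $x_k:=\eta_k(z^*)$ lie in their windows with probability at least $1-\delta/2$. Condition on such a $z^*$. The responses $R_k$ are then independent, with densities $g_{k,F(x_k)}$. Define

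$$
u_k(t)=f_k'(\Pi_k(x_k+t))-f_k'(x_k),\qquad \psi_k(t)=t\,u_k(t),
$$

$$
X(\Delta)=\sum_k\{\psi_k(a_k^\top\Delta)-E\psi_k(a_k^\top\Delta)\}.
$$

*Step 1: the mean.* Let $x'=\Pi_k(x_k+t)$. Substituting $g_{k,F(x_k)}=g_{k,F(x')}+(F(x_k)-F(x'))(g_{k,1}-g_{k,0})$ gives

$$
Eu_k(t)=-F'(x')\{F(x')-F(x_k)\}\int\frac{(g_{k,1}-g_{k,0})^2}{g_{k,F(x')}}.
$$

By regularity and (6), this has the sign of $-t$ and absolute value at least $e^{-3\rho}w_k|x'-x_k|$. The numbers $x'-x_k$ and $x_k+t-x'$ both have the sign of $t$ and sum to $t$. Since $w_k\le1$,

$$
t\,E\{s_k(x_k+t)-s_k(x_k)\}\le-e^{-3\rho}w_kt^2.
$$

Summing over $k$, we have for every $\Delta$

$$
\langle G(z^*+\Delta)-G(z^*),\Delta\rangle\ge e^{-3\rho}|\Delta|_H^2-X(\Delta). \tag{9}
$$

*Step 2: fluctuations at one scale.* We adapt the chaining argument of Rudelson and Vershynin (2008). Let $\zeta_k=|f_k'(b_k)|$. By (7), $u_k$ is Lipschitz with constant $2e^{2\rho}\zeta_k$, and $u_k(0)=0$. Thus

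$$
|\psi_k(t)-\psi_k(t')|\le2e^{2\rho}\zeta_k(|t|+|t'|)|t-t'|.
$$

Define

$$
V=\Big\|\sum_k\zeta_k^2H^{-1/2}a_ka_k^\top H^{-1/2}\Big\|,\qquad \|\Delta\|_*=\max_k|a_k^\top\Delta|.
$$

Fix $v>0$, and let $\varepsilon_k$ be independent random signs. Given the responses, the process $\sum_k\varepsilon_k\psi_k(a_k^\top\Delta)$ on $\{|\Delta|_H\le v\}$ has sub-Gaussian increments for the metric $4e^{2\rho}\sqrt V\,v\,\|\Delta-\Delta'\|_*$.

Let $\mathcal N(t)$ be the covering number of this ellipsoid in $\|\cdot\|_*$. The dual Sudakov inequality and a volume comparison give

$$
\log\mathcal N(t)\le\min\Big\{\frac{Cv^2\sigma_0^2\log K}{t^2},\ K\log\Big(1+\frac{2v\sigma_0}{t}\Big)\Big\},
$$

and $\mathcal N(t)=1$ for $t\ge v\sigma_0$. Splitting at $t=v\sigma_0/\sqrt K$ bounds $\int\sqrt{\log\mathcal N(t)}\,dt$ by $Cv\sigma_0(\log K)^{3/2}$.

Take $p=\lceil\log(K^2/\delta)\rceil\le C\log K$. The summands in $V$ have norm at most $\sigma_0^2$. Also, (6) gives $E\zeta_k^2\le e^\rho w_k$, so their means sum to at most $e^\rho I_D$. The matrix Chernoff inequality and (8) yield

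$$
\|V\|_{L^p}\le C\{e^\rho+\sigma_0^2(p+\log K)\}\le Ce^\rho.
$$

Symmetrization and Dudley's inequality now give

$$
\Big\|\sup_{|\Delta|_H\le v}|X(\Delta)|\Big\|_{L^p}\le Ce^{5\rho/2}\sigma_0(\log K)^{3/2}v^2\le\frac{Ce^{-3\rho}v^2}{\sqrt{\log K}}.
$$

By Markov's inequality, with probability at least $1-e^{-p}\ge1-\delta/K^2$,

$$
\sup_{|\Delta|_H\le v}|X(\Delta)|\le e^{-3\rho}v^2/8. \tag{10}
$$

*Step 3: all scales.* Apply (10) at $v=2^j\sqrt\delta$ for $j=0,1,\dots$, stopping at the first value above $8K$. There are $O(\log K)$ such values, so all the bounds hold with probability at least $1-\delta/2$. They imply

$$
X(\Delta)\le\tfrac12e^{-3\rho}|\Delta|_H^2+\delta \tag{11}
$$

whenever $|\Delta|_H\le8K$. For larger $\Delta$, the bound $|u_k|\le2$ gives $|X(\Delta)|\le4K\sigma_0|\Delta|_H\le\frac12\sigma_0|\Delta|_H^2$, so (11) follows from (8).

Finally, $H\succeq I_D$ and $\frac12e^{-3\rho}\ge K^{-1}$. Combining (9) and (11) proves (5). ∎

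### A.3 Proof of Theorem 1

*Part (a).* Given $\mathbf R$, let

$$
dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dW_t,
$$

with $Y_0$ drawn from the posterior. This diffusion is stationary. Drive Algorithm 1 by the increments of the same Brownian motion $W$.

For each $j$, the pair $(Y_{jh},\mathbf R)$ has the law of $(z^*,\mathbf R)$. Therefore, on an event $\mathcal G$ of probability at least $1-N\delta=1-K^{-q'-1}$, the conclusion of Proposition 1 holds at $Y_{jh}$ for every $j<N$. On $\mathcal G$, we also have $G(Y_{jh})=\nabla U(Y_{jh})$. Thus $\Delta_j=z_j-Y_{jh}$ satisfies

$$
\Delta_{j+1}=\Delta_j-h\{G(z_j)-G(Y_{jh})\}+e_j,\qquad
e_j=\int_{jh}^{(j+1)h}\{\nabla U(Y_t)-\nabla U(Y_{jh})\}\,dt.
$$

Put $\alpha=h/(2K)$. By (5), the Lipschitz bound on $G$, and $h\le K^{-5}$,

$$
|\Delta_j-h\{G(z_j)-G(Y_{jh})\}|^2\le(1-2\alpha)|\Delta_j|^2+2h\delta.
$$

Using $|x+e|^2\le(1+\alpha)|x|^2+(1+\alpha^{-1})|e|^2$, we get on $\mathcal G$

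$$
|\Delta_{j+1}|^2\le(1-\alpha)|\Delta_j|^2+3h\delta+2\alpha^{-1}|e_j|^2. \tag{12}
$$

Given $z^*$, the scores $f_k'(\eta_k(z^*))$ are independent and centered. Hence $E|\nabla U(Y_t)|^2\le D+K\ell^2\le K^2$. For $t\le h$, this gives $E|Y_t-Y_0|^2\le2h^2K^2+4hK\le6hK$, and so $E|e_j|^2\le6h^3K^5$. Iterating (12) and then taking expectations yields

$$
E\big[|\Delta_N|^2\mathbf 1_{\mathcal G}\big]\le Ke^{-K/2}+6K\delta+48hK^7\le K^{-q'}.
$$

Set $z^\circ=Y_{Nh}$. Since $q'=3q+5$, we have $|z_N-z^\circ|\le K^{-q-2}$ with probability at least $1-2K^{-q-1}$.

The log-odds of $P(A_k=1\mid z,R_k)$ have derivative $F'/\{F(1-F)\}\le2$ in $\eta_k$. This probability is therefore $\frac12$-Lipschitz in $\eta_k$. Drawing $\hat{\mathbf A}$ and $\mathbf A^\circ$ with common uniform variables produces a disagreement with conditional probability at most $K\ell|z_N-z^\circ|/2$. This proves (a).

*Part (b).* Apply (a) with $2q+6$ in place of $q$, enlarging $C_q$ accordingly. Let $z'$ be the projection of $z_N$ onto the ball of radius $K$. Outside an event of probability $2K^{-2q-6}$, we have $|z'-z^\circ|\le K^{-2q-6}$. Since $z^\circ$ is marginally standard normal, the Cauchy–Schwarz inequality gives $E|z'-z^\circ|^2\le CK^{-q-1}$.

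By Jensen's inequality, the same bound holds for $E|E(z'\mid\mathbf R)-E(z\mid\mathbf R)|^2$. Averaging $K^{q+3}$ independent runs leaves a variance of at most $K^{-q-1}$, which proves (b). ∎

### A.4 Proof of Corollary 2

Let $M=\sqrt{2(q+3)\log K}$. Let $F_M$ have density proportional to $e^{-x^2/2}$ for $|x|\le M$ and to $e^{M^2/2-M|x|}$ otherwise. Then $\sup_x|F_M(x)-\Phi(x)|\le e^{-M^2/2}$. The laws of $(z,\mathbf A,\mathbf R)$ under the two links consequently differ by at most $K^{-q-2}$ in total variation. Their posteriors differ by at most twice this amount on average.

The link $x\mapsto F_M(x/M)$ is regular. Writing the approximating model with this link multiplies $a_k$ and $b_k$ by $M$. Its slope bound and its value of $\sigma$ are both at most $M\ell=O((\log K)^{-5/2})$, so (4) holds for large $K$. Theorem 1(a), with exponent $q+1$, gives conclusion (a) for the probit model. The proof of (b) used only (a), so it applies as well. ∎

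## B Proof of the Hardness Result

In this section, positive constants $c,C$ may depend on $r,g_0,g_1$. Limits are taken as $n\to\infty$.

### B.1 The Models

Choose a multiple $r$ of $20$ with $r\ge\max(1000,\ell_0^{-2})$, and put

$$
\tau=0.45r,\qquad L=\sqrt{2\log n},\qquad m=n^{2\tau^2-1}.
$$

There are $D=n$ independent traits. For each $r$-subset $S\subset[n]$, introduce $m$ attributes with mastery probability

$$
p_S(z)=\Phi\big(\bar z_S-(\tau+1)L\big),\qquad \bar z_S=\frac1r\sum_{i\in S}z_i.
$$

Then $\ell=r^{-1/2}\le\ell_0$ and $K=m\binom nr\le n^{2\tau^2+r}$.

Suppose that all $z_i\le L$, and write $d=1-\bar z_S/L\ge0$, so that $p_S=\Phi(-(\tau+d)L)$. The bound $\Phi(-x)\le e^{-x^2/2}$ gives

$$
mp_S^2\le n^{-1-4\tau d}=\frac1n\prod_{i\in S}\nu(z_i),\qquad \nu(x):=e^{0.9L(x-L)}. \tag{13}
$$

Uniformly for $0\le d\le2$, Mills' ratio also gives

$$
mp_S^2=n^{-1-4\tau d-2d^2-o(1)}. \tag{14}
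$$

### B.2 Proof of Theorem 2(a) and (b)

Let $B=\{i:z_i\ge0.9L\}$. With probability tending to one, $\max_i|z_i|\le L$ and $|B|=n^{0.19+o(1)}$. Work on this event.

If $S$ has at most one element outside $B$, then $d\le0.1+2/r$, and (14) gives $mp_S^2\ge n^{-0.18r-4.7}$. Moreover, $\binom{|B|-1}{r-1}\ge n^{0.19r-0.2}$. The product of these two lower bounds is at least $n^5$.

For $y\in\mathbb R^n$, $i\in[n]$ and an $r$-subset $S_0\subset B\setminus\{i\}$, we have the identity

$$
y_i=\sum_{j\in S_0}\bar y_{(S_0\setminus\{j\})\cup\{i\}}-(r-1)\bar y_{S_0}.
$$

Let $\chi(x)$ be either $x^2$ or $\min(1,x^2)$. Apply $\chi$ to the identity and average over $S_0$. Each set on the right appears with probability at most $C/\binom{|B|-1}{r-1}$, so

$$
\chi(y_i)\le Cn^{-5}\sum_Smp_S(z)^2\,\chi(\bar y_S). \tag{15}
$$

*Part (a).* We have $\Phi'\ge\Phi$ on $(-\infty,-1]$, so each attribute of $S$ has Fisher information at least $cp_S^2$. Summing (15) over $i$ with $\chi(x)=x^2$ gives $|y|^2\le Cn^{-4}y^\top J(z)y$. Hence $J(z)\succeq n^3I_n$ on our event, and $\bar J\succeq n^2I_n$. Take $\gamma=2/(2\tau^2+r)$.

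*Part (b).* Choose a response value $o$ with $g_0(o)\ne g_1(o)$. Let $\hat p_S$ be the average of

$$
\frac{\mathbf 1\{R_k=o\}-g_0(o)}{g_1(o)-g_0(o)}
$$

over the $m$ attributes of $S$. Given $z$, the errors $\hat p_S-p_S(z)$ are independent, centered and sub-Gaussian with variance proxy $C/m$.

Let $\hat z$ minimize $\|\hat p-p(z')\|^2$ over a grid of mesh at most $1/K$ in $[-L,L]^n$. The grid has at most $e^{Cn\log n}$ points and contains a point $z''$ with $m\|p(z'')-p(z)\|^2\le1$. By a union bound, with probability tending to one, every grid point $z'$ satisfies

$$
|\langle\hat p-p(z),p(z')-p(z'')\rangle|\le C\sqrt{n\log n/m}\,\|p(z')-p(z'')\|.
$$

Comparing the objective at $\hat z$ and $z''$ then gives $m\|p(\hat z)-p(z)\|^2\le Cn\log n$.

Put $y=\hat z-z$. Since $(\log\Phi)'\ge1$ on $(-\infty,-1]$,

$$
|p_S(\hat z)-p_S(z)|\ge\tfrac12p_S(z)\min(1,|\bar y_S|).
$$

Now (15) gives $\min(1,y_i^2)\le Cn^{-4}\log n$ for all $i$. Project $\hat z$ onto the ball of radius $2\sqrt n$. The resulting loss $|\hat z-z|^2/n$ tends to zero in probability and is uniformly integrable. Its expectation therefore tends to zero, and so does that of the posterior mean. ∎

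### B.3 The Reduction

**Lemma 1.** *Assume HPC$_r$. For the models of Section B.1, every polynomial-time score and every $\varepsilon>0$ satisfy*

$$
P\big(|\hat z|\le3\sqrt n,\ \langle\hat z,z\rangle\ge\varepsilon n\big)\to0.
$$

*Proof.* Suppose that the probability stays bounded away from zero along a subsequence. We construct a test for a hypergraph with

$$
n_0=n\lceil\log n\rceil,\qquad k_0=\lceil n_0n^{-9/16}\rceil\le n_0^{0.45}.
$$

Real-valued computations are carried out to polynomially many bits, which adds only exponentially small errors.

*Step 1: one bit for each small set.* Under the alternative, let $\mathcal C$ be the intersection of the clique with $[n]$, and put $\omega=k_0/n_0$. Drawing $n$ balls from a two-color urn of size $n_0$ with or without replacement gives laws that differ by $O(n/n_0)$ in total variation (Diaconis and Freedman, 1980). Up to an error $o(1)$, the vertices of $[n]$ therefore belong to $\mathcal C$ independently with probability $\omega$.

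The test will try every ordered tuple $(v_1,\dots,v_{r-1})$ of distinct vertices outside $[n]$. For $T\subset[n]$ with $1\le|T|\le r$, let $Y_T$ indicate the hyperedge $T\cup\{v_1,\dots,v_{r-|T|}\}$. Under the null, these are independent fair bits for every tuple.

Under the alternative, with probability tending to one, some tuple lies inside the clique. Call the first such tuple *correct*. For that tuple, conditionally on the clique, $Y_T=1$ when $T\subset\mathcal C$, and the remaining bits are independent and fair.

*Step 2: two possible values for each trait.* Define $t_n$ by $\Phi(-t_n)=\omega$, so that $t_n\le3L/4$. Independently for each $i$, draw a standard normal $x_i^0$ conditioned to be at most $t_n$. Also draw a standard normal conditioned to exceed $t_n$, and let $x_i^1$ be its minimum with $L$.

For $T\subset[n]$, let $x^T$ have coordinates $x_i^1$ on $T$ and $x_i^0$ elsewhere. Since $n\Phi(-L)\to0$, the vector $z=x^{\mathcal C}$ is within $o(1)$ of $N(0,I_n)$ in total variation.

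Completing the square gives

$$
E\nu(x_i^0)=\frac{n^{-0.99}\,\Phi(t_n-0.9L)}{1-\omega}\le2n^{-1.0125}.
$$

Consequently, with probability tending to one,

$$
\sum_i\nu(x_i^0)\le1. \tag{16}
$$

If (16) fails, the test declares that there is no clique.

For $T\subset S$, compute the Möbius coefficients

$$
c_T(S)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}p_S(x^{T'}).
$$

They satisfy

$$
p_S(z)=\sum_{T\subset S\cap\mathcal C}c_T(S). \tag{17}
$$

By monotonicity, $|c_T(S)|\le2^rp_S(x^T)$. Using (13), (16) and $\nu(x_i^1)\le1$, we obtain for every $T$, including the empty set,

$$
\sum_{S\supset T}m\,c_T(S)^2\le\frac{4^r}{n}\Big(\sum_i\nu(x_i^0)\Big)^{r-|T|}\le\frac{4^r}{n}. \tag{18}
$$

*Step 3: generating responses.* Independently mark each attribute of $S$ with a uniformly random subset $T\subset S$. Consider the block of all attributes marked $T$. Let $P_T^0$ be the product law under which each response has distribution $g_0$. Let $P_T^1$ be the product law under which an attribute of $S$ has response distribution

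$$
g_0+2^rc_T(S)(g_1-g_0).
$$

This is a probability distribution for large $n$, by (18) and the positivity of $g_0$.

Suppose that the blocks were drawn independently, from $P_T^1$ when $T\subset\mathcal C$ and from $P_T^0$ otherwise. Averaging over the marks and using (17) would give independent responses with distributions $g_0+p_S(z)(g_1-g_0)$. This is exactly their law in the model. We now approximate these blocks without knowing $\mathcal C$.

Let $\Lambda_T=dP_T^1/dP_T^0$. Its logarithm is at most the sum of the independent variables $2^rc_T(S)(g_1/g_0-1)$, evaluated at the responses in the block. Each is bounded by $C|c_T(S)|$, and its mean under $P_T^1$ is at most $Cc_T(S)^2$. By (18) and Hoeffding's inequality,

$$
P_T^1(\Lambda_T>2)\le e^{-cn}. \tag{19}
$$

For nonempty $T$, repeatedly draw a block $X$ from $P_T^0$, together with a bit whose success probability is $\min(\Lambda_T(X),2)/2$. Return the first block whose bit equals $Y_T$, stopping after $n$ trials.

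By (19), the success probability of the bit is within $e^{-cn}$ of $1/2$. If $Y_T=1$, the returned block is within $Ce^{-cn}$ of $P_T^1$ in total variation. If $Y_T$ is fair, it is within $Ce^{-cn}$ of $P_T^0$. For $T=\emptyset$, simply use $P_\emptyset^0$. By (18), its chi-square divergence from $P_\emptyset^1$ is $O(1/n)$, so the two laws differ by $o(1)$.

There are only polynomially many blocks, so we reach two conclusions.

- Under the alternative and for the correct tuple, $(z,\mathbf R)$ is within $o(1)$ of its law in the model.
- Under the null, for every tuple and all values $x^0,x^1$ satisfying (16), $\mathbf R$ is within $e^{-cn}$ of $g_0^{\otimes K}$, after decreasing $c$.

*Step 4: the test.* Apply the score to the responses generated for each tuple. Declare a clique if, for some tuple,

$$
|\hat z|\le3\sqrt n\qquad\text{and}\qquad\langle\hat z,x^0\rangle\ge\varepsilon n/2.
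$$

This takes polynomial time.

Under the alternative, $|z-x^0|^2\le4L^2|\mathcal C|=o(n)$ with probability tending to one. Our supposition about the score therefore makes the acceptance probability bounded away from zero along the subsequence.

Under the null, up to an error $e^{-cn}$, we may replace $\mathbf R$ by a vector independent of $x^0$. The density of $x^0$ is at most $(1-\omega)^{-n}=e^{o(n)}$ times the standard normal density. Each tuple thus leads to acceptance with probability at most

$$
e^{-cn}+e^{o(n)}e^{-\varepsilon^2n/72}.
$$

A union bound over at most $n_0^{r-1}$ tuples shows that the null acceptance probability tends to zero. This contradicts HPC$_r$. ∎

### B.4 Proof of Theorem 2(c)

Suppose that $\mathrm{Rel}(\hat z)\ge\varepsilon>0$ along a subsequence. The variable

$$
\Xi=|z|^2-|\hat z-z|^2=2\langle\hat z,z\rangle-|\hat z|^2
$$

satisfies $E\Xi\ge\varepsilon n$ and $\Xi\le|z|^2$. Since $|z|^2/n\to1$ in $L^1$, we have $P(\Xi\ge\varepsilon n/2)\ge\varepsilon/2-o(1)$. On this event, $\langle\hat z,z\rangle\ge\varepsilon n/4$ and $|\hat z|\le2|z|$. As $2|z|\le3\sqrt n$ with probability tending to one, this contradicts Lemma 1.

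Now suppose that a polynomial-time sampler $\hat{\mathbf A}$ has expected total variation error at most $1-\varepsilon$ along a subsequence. Draw $\hat z$ from the law of the traits given $\mathbf A=\hat{\mathbf A}$. This is a probit regression posterior, which can be sampled to total variation error $o(1)$ in polynomial time (Ascolani and Zanella, 2026).

The traits are independent of $\mathbf R$ given $\mathbf A$. We can therefore couple $\hat z$ with an exact posterior draw $z^\circ$, conditionally independent of $z$ given $\mathbf R$, so that $P(\hat z=z^\circ)\ge\varepsilon-o(1)$. By part (b),

$$
E|z^\circ-z|^2=2E|z-E(z\mid\mathbf R)|^2=o(n).
$$

Hence $|\hat z|\le3\sqrt n$ and $\langle\hat z,z\rangle\ge n/2$ with probability at least $\varepsilon-o(1)$. This again contradicts Lemma 1. ∎
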